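\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\rms}[1]{\left\| #1 \right\|_{\mathrm{rms}}}
\newcommand{\w}{\bm{w}}
\newcommand{\X}{\bm{\mathcal{X}}}
\newcommand{\Y}{\bm{\mathcal{Y}}}
\newcommand{\Jh}{\widehat{J}}
\newcommand{\Jb}{\overline{J}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\Bh}{\widehat{B}}
\newcommand{\Qt}{Q^{(\bm{t})}}
\newcommand{\Jt}{J^{(\bm{t})}}

\title{Dif-MAML: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-learning trains a model that can be adapted to a new task from few samples. When the training tasks are scattered over a network, the agents can train such a model together by means of Dif-MAML, an algorithm of Kayaalp, Vlaski and Sayed. Their main theorem states that, with step size $\mu$, the network centroid reaches an $O(\mu)$-mean-square-stationary point of a non-convex meta-objective within $O(1/\mu^2)$ iterations. The longest part of their proof bounds the variance of the stochastic meta-gradient, through three auxiliary lemmas and an induction on fourth-order moments. We replace that part by a single three-term identity and the formula for the variance of a sample mean. The outcome is a short, self-contained proof of the full theorem, with its original leading constants and explicit remainders. The proof uses only second-order moments and covers every primitive doubly-stochastic combination matrix and every initialization.
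\end{abstract}

\section{Introduction}

A learner that has met many related tasks should need little data for the next one. Model-agnostic meta-learning (MAML) \citep{Finn17} pursues this goal by training a \emph{launch model}, from which one gradient step leads to a good model for a new task. The work \citep{KVS20} spread this training over a graph of agents and called the resulting algorithm Dif-MAML. Its main result, Theorem~2 there, bounds the time that the average of the agents' models needs to become nearly stationary.

The main obstacle in that proof is the gradient noise. A stochastic meta-gradient is a random matrix times a random vector, and the two factors depend on the same batch of data. Expanding the product creates products of correlated errors. In \citep{KVS20} these are separated by the inequality $ab\le(a^2+b^2)/2$. Fourth-order moments then appear, and they have to be tracked through both the data and the tasks.

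This can be avoided. Once the noise of the outer batch is split off, the vector factor is the gradient of a true risk, so its length never exceeds the gradient bound $B$. Where its error multiplies the fluctuation of the matrix factor, we simply replace that error by $2B$. Only variances of sample means remain.

The paper offers the following:
\begin{itemize}
\item A direct bound on the gradient noise (Lemma~\ref{lem:noise}). It takes the place of Lemmas~5--8 and Appendix~A.4 of \citep{KVS20}, and gives a smaller constant under weaker assumptions. This is the new part of the argument.
\item A complete proof of the main theorem (Theorem~\ref{thm:main}), in which a geometric series and a telescoping sum finish the work. The only outside results used, beyond elementary inequalities and dominated convergence, are the Perron--Frobenius theorem and the quadratic upper bound for functions with Lipschitz gradient.
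\item Short proofs of the accompanying results on network agreement and on the original MAML objective (Theorem~\ref{thm:net} and Corollary~\ref{cor:maml}).
\end{itemize}

\textbf{Notation}. Boldface marks random quantities. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We write $\rms{\bm y}\triangleq(\E\|\bm y\|^2)^{1/2}$; this obeys the triangle inequality. A loss evaluated on a batch is the average of the losses of its elements.

\subsection{Problem Formulation}

There are $K$ agents, and agent $k$ draws tasks from a distribution $\pi_k$. A task $t$ comes with random data $\bm x$ and a loss $Q_k^{(t)}(w;\bm x)$ that is twice differentiable in $w\in\mathbb{R}^M$. The risk of the task and the mean risk of the agent are
\begin{equation}
J_k^{(t)}(w)\triangleq\E_x\,Q_k^{(t)}(w;\bm x),\qquad J_k(w)\triangleq\E_{t\sim\pi_k}\,\Jt_k(w).
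\end{equation}
A \emph{sample} of agent $k$ is a triple $(\bm t,\X,\Y)$. Here $\bm t\sim\pi_k$ and, given $\bm t$, the inner batch $\X$ and the outer batch $\Y$ are independent and hold $n$ and $m$ i.i.d.\ data points of that task. For an inner step size $\alpha>0$, the MAML objective and the \emph{adjusted objective} are
\begin{equation}
\Jb_k(w)\triangleq\E\,\Jt_k\big(w-\alpha\nabla\Jt_k(w)\big),\qquad
\Jh_k(w)\triangleq\E\,\Jt_k\big(w-\alpha\nabla\Qt_k(w;\X)\big).
\end{equation}
Their averages over $k$ are denoted by $\Jb$ and $\Jh$. All these risks are taken to be finite.

\subsection{Related Work}

The closest work is \citep{KVS20}, from which we take the algorithm and the statements to be proved. Conference and journal versions appeared as \citep{KVS21,KVS22}; our statement numbers and comparisons refer to the arXiv text. Lemma~\ref{lem:smooth} below is the computation in its Lemmas~3 and~4, and Lemma~\ref{lem:bias} adapts its Lemma~2. The deterministic vector at which we center the noise also occurs there, as an intermediate point in Lemmas~7 and~8.

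The adjusted objective appears in \citep{Fallah20a}. Moment bounds for stochastic meta-gradients are given there, in \citep[Lemma~4.3]{Fallah20b}, and, for several inner steps, in \citep{Ji22}. More recently, \citep{Beik26} obtained a compact three-term bound in federated reinforcement learning, where sampled gradients and Hessians are bounded almost surely. These bounds concern estimators whose Hessian is computed from a separate, independent batch. Dif-MAML reuses the inner batch and its sampled derivatives may be unbounded, so they do not apply to it.

Our treatment of the network follows known lines. Unrolling the recursion into powers of the combination matrix is the method of \citep{Nedic09}. Telescoping a descent inequality is the method of \citep{Ghadimi13}, applied to the network average in \citep{Lian17,Koloskova20}. The last two works assume symmetric weights and a common starting point. Non-symmetric weights are handled in \citep{Vlaski19} by a Jordan decomposition, whereas we only need the norms of the matrix powers to be summable.

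\section{Dif-MAML}

From one sample, agent $k$ forms
\begin{equation}\label{eq:Pz}
\bm z(w)\triangleq w-\alpha\nabla\Qt_k(w;\X),\quad
\bm P(w)\triangleq I-\alpha\nabla^2\Qt_k(w;\X),\quad
\bm g(w)\triangleq\bm P(w)\nabla\Qt_k\big(\bm z(w);\Y\big).
\end{equation}
Its stochastic meta-gradient $\nabla\overline{Q}_k(w)$ is the mean of $\bm g(w)$ over $S_k$ i.i.d.\ samples. We set $S\triangleq\min_k S_k$. Starting from arbitrary deterministic models $w_{k,0}$, the agents adapt and then combine, with step size $\mu>0$ and weights $A=[a_{\ell k}]$:
\begin{equation}\label{eq:alg}
\w_{k,i}=\sum_{\ell=1}^K a_{\ell k}\Big(\w_{\ell,i-1}-\mu\nabla\overline{Q}_\ell(\w_{\ell,i-1})\Big).
\end{equation}
The samples of each iteration are independent of those of all earlier iterations.

\section{Theoretical Results}

\subsection{Assumptions}

The following conditions are imposed for all agents $k$, tasks $t$ and points $w,u\in\mathbb{R}^M$.

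\begin{assumption}[\textbf{Lipschitz gradients}]\label{as:lip}
$\|\nabla Q_k^{(t)}(w;x)-\nabla Q_k^{(t)}(u;x)\|\le L_k^{(t)}(x)\|w-u\|$, where $\E_x L_k^{(t)}(\bm x)^2\le L^2$.
\end{assumption}

\begin{assumption}[\textbf{Lipschitz Hessians}]\label{as:hess}
$\E_x\|\nabla^2Q_k^{(t)}(w;\bm x)-\nabla^2Q_k^{(t)}(u;\bm x)\|\le\rho\|w-u\|$.
\end{assumption}

\begin{assumption}[\textbf{Bounded gradients}]\label{as:bd}
$\E_x\|\nabla Q_k^{(t)}(w;\bm x)\|\le B$.
\end{assumption}

\begin{assumption}[\textbf{Bounded data variance}]\label{as:data}
\[
\E_x\|\nabla Q_k^{(t)}(w;\bm x)-\nabla J_k^{(t)}(w)\|^2\le\sigma_G^2,\qquad
\E_x\|\nabla^2Q_k^{(t)}(w;\bm x)-\nabla^2J_k^{(t)}(w)\|^2\le\sigma_H^2 .
\]
\end{assumption}

\begin{assumption}[\textbf{Bounded task variance}]\label{as:task}
\[
\E_{t\sim\pi_k}\|\nabla\Jt_k(w)-\nabla J_k(w)\|^2\le\gamma_G^2,\qquad
\E_{t\sim\pi_k}\|\nabla^2\Jt_k(w)-\nabla^2J_k(w)\|^2\le\gamma_H^2 .
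\]
\end{assumption}

\begin{assumption}[\textbf{Combination matrix}]\label{as:A}
$A$ is non-negative, doubly stochastic and primitive.
\end{assumption}

Assumptions \ref{as:lip}--\ref{as:bd} and \ref{as:A} are those of \citep{KVS20}. Assumptions \ref{as:data} and \ref{as:task} follow from the fourth-moment assumptions made there, with the same constants, by Jensen's inequality. This is so whether the matrix norm in those assumptions is read as the spectral norm or as the larger Frobenius norm. Throughout, we abbreviate
\[
\eta\triangleq1+\alpha L .
\]

\subsection{The Adjusted Objective}

Two lemmas supply everything that the main theorem needs to know about meta-learning.

\begin{lemma}[\textbf{Regularity}]\label{lem:smooth}
Under Assumptions \ref{as:lip}--\ref{as:bd}, we have $\E\nabla\overline{Q}_k(w)=\nabla\Jh_k(w)$. This gradient has norm at most $\Bh\triangleq\eta B$ and is Lipschitz with constant $\Lh\triangleq\eta^2L+\alpha\rho B$.
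\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:smooth}.
\end{proof}

\begin{lemma}[\textbf{Gradient noise}]\label{lem:noise}
Under Assumptions \ref{as:lip}--\ref{as:task}, we have $\E\|\nabla\overline{Q}_k(w)-\nabla\Jh_k(w)\|^2\le\sigma^2/S$ for all $k$ and $w$, where
\begin{equation}\label{eq:sigma}
\sigma\triangleq\frac{\eta\sigma_G}{\sqrt m}+\frac{\eta\alpha L\sigma_G}{\sqrt n}+\frac{3\alpha B\sigma_H}{\sqrt n}+\eta^2\gamma_G+\alpha B\gamma_H .
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:noise}.
\end{proof}

From now on, $C$ is \emph{any} positive number with $C^2\ge\sigma^2/S$. The constant called $C$ in \citep{KVS20} qualifies: Appendix~\ref{app:const} shows that it satisfies $\sigma^2/S\le\frac79C^2$. The results below therefore hold with that constant.

The next lemma is needed only to pass from $\Jh$ to $\Jb$ in the corollary.

\begin{lemma}[\textbf{Gradient perturbation}]\label{lem:bias}
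Under Assumptions \ref{as:lip}--\ref{as:data}, for all $k$ and $w$,
\begin{equation}
\|\nabla\Jh_k(w)-\nabla\Jb_k(w)\|\le\delta\triangleq\frac{\eta\alpha L\sigma_G+\alpha B\sigma_H}{\sqrt n}.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:bias}.
\end{proof}

\subsection{Evolution Analysis}

Define the centroid and the disagreement $d_i\ge0$ by
\begin{equation}
\w_{c,i}\triangleq\frac1K\sum_{k=1}^K\w_{k,i},\qquad d_i^2\triangleq\frac1K\sum_{k=1}^K\E\|\w_{k,i}-\w_{c,i}\|^2,
\end{equation}
and let
\begin{equation}
\Pi\triangleq\frac1K\mathbf{1}\mathbf{1}^\T,\qquad
\beta_j\triangleq\|A^j-\Pi\|,\qquad
\kappa\triangleq\sum_{j\ge1}\beta_j,\qquad
D\triangleq\big(\Bh^2+C^2\big)^{1/2}.
\end{equation}
By the Perron--Frobenius theorem \citep[Chapter~8]{Horn13}, the eigenvalue $1$ of $A$ is simple and all its other eigenvalues have modulus below $1$. Hence $A^j-\Pi=(A-\Pi)^j$, $j\ge1$, decays geometrically, and $\kappa$ is finite.

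\begin{theorem}[\textbf{Network disagreement}]\label{thm:net}
Under Assumptions \ref{as:lip}--\ref{as:A}, for every $i\ge0$,
\begin{equation}\label{eq:net}
d_i\le\beta_id_0+\mu\kappa D .
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:net}.
\end{proof}

Appendix~\ref{app:mix} relates \eqref{eq:net} to the mixing-rate form of this bound in \citep{KVS20}. We can now state the main theorem.

\begin{theorem}[\textbf{Stationary points of the adjusted objective}]\label{thm:main}
Let Assumptions \ref{as:lip}--\ref{as:A} hold, let $\Jh(w)\ge\Jh^o$ for all $w$, and let $0<\mu\Lh\le1$. Then some iteration $i^\star$ satisfies
\begin{equation}\label{eq:main1}
\E\|\nabla\Jh(\w_{c,i^\star})\|^2\le2\mu\Lh C^2+2\mu^2\Lh^2\kappa^2D^2
\end{equation}
and
\begin{equation}\label{eq:main2}
i^\star\le\frac{2\big(\Jh(w_{c,0})-\Jh^o\big)}{\Lh C^2}\cdot\frac1{\mu^2}+\frac{2\Lh(1+\kappa^2)d_0^2}{C^2}\cdot\frac1\mu .
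\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

This is Theorem~2 of \citep{KVS20}, with its $O(\mu^2)$ and $O(1/\mu)$ remainders written out. The condition on $\mu$ costs nothing, because that theorem concerns the limit $\mu\to0$ and already divides by $\Lh C^2$. Corollary~1 of the same work follows as well.

\begin{corollary}[\textbf{Stationary points of the MAML objective}]\label{cor:maml}
In the setting of Theorem~\ref{thm:main}, and for the same $i^\star$,
\begin{equation}
\E\|\nabla\Jb(\w_{c,i^\star})\|^2\le4\mu\Lh C^2+4\mu^2\Lh^2\kappa^2D^2+2\delta^2 .
\end{equation}
\end{corollary}
\begin{proof}
Averaging Lemma~\ref{lem:bias} over $k$ gives $\|\nabla\Jb(w)\|^2\le2\|\nabla\Jh(w)\|^2+2\delta^2$ for every $w$. Now apply \eqref{eq:main1}.
\end{proof}

\section{Conclusion}

The convergence theorem for Dif-MAML needs no fourth-order analysis. The two factors of the meta-gradient are correlated, but one of them is bounded after the outer batch is averaged out. A single decomposition then controls the noise, and the usual descent argument yields the theorem with its original constants.

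\appendix

\section{Implications of the Assumptions}\label{app:basic}

In Appendices \ref{app:basic} and \ref{app:obj} the agent $k$ is fixed, and we omit its index from $Q_k^{(t)}$, $J_k^{(t)}$ and $L_k^{(t)}$.

Near $w$, the difference quotients of $Q^{(t)}(\cdot;x)$ and of its gradient are dominated by the integrable function $\|\nabla Q^{(t)}(w;x)\|+L^{(t)}(x)$. We may therefore differentiate $J^{(t)}$ twice under the expectation. Assumptions \ref{as:lip} and \ref{as:bd} then give
\begin{equation}\label{eq:risk}
\|\nabla J^{(t)}(w)\|\le B,\qquad\|\nabla J^{(t)}(w)-\nabla J^{(t)}(u)\|\le L\|w-u\| .
\end{equation}
These bounds in turn let us differentiate $J_k$ twice under the expectation, and $J_k$ satisfies \eqref{eq:risk} too.

Let $\bm x_1,\dots,\bm x_n$ be the elements of $\X$ and put $\bm\Lambda\triangleq1+\frac\alpha n\sum_jL^{(\bm t)}(\bm x_j)$. By Assumption~\ref{as:lip} and the triangle inequality,
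\begin{equation}\label{eq:Lambda}
\|\bm P(w)\|\le\bm\Lambda,\qquad\|\bm z(w)-\bm z(u)\|\le\bm\Lambda\|w-u\|,\qquad\rms{\bm\Lambda}\le\eta .
\end{equation}

For i.i.d.\ square-integrable random vectors or scalars $\bm y_1,\dots,\bm y_N$ and any constant $c$,
\begin{equation}\label{eq:mean}
\E\Big\|\frac1N\sum_{j=1}^N\bm y_j-\E\bm y_1\Big\|^2=\frac1N\E\|\bm y_1-\E\bm y_1\|^2\le\frac1N\E\|\bm y_1-c\|^2 .
\end{equation}
Using this conditionally on $\bm t$, together with Assumption~\ref{as:data}, we get for all fixed $w,y\in\mathbb{R}^M$:
\begin{equation}\label{eq:batch}
\begin{aligned}
\rms{\nabla\Qt(w;\X)-\nabla\Jt(w)}&\le\sigma_G/\sqrt n,\\
\rms{\big(\nabla^2\Qt(w;\X)-\nabla^2\Jt(w)\big)y}&\le\sigma_H\|y\|/\sqrt n .
\end{aligned}
\end{equation}

\section{Proofs for the Adjusted Objective}\label{app:obj}

Let $\bm v(w)\triangleq\nabla\Jt(\bm z(w))$. By \eqref{eq:risk}, $\|\bm v(w)\|\le B$ for every realization.

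\subsection{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

The function $w\mapsto\Jt(\bm z(w))$ has gradient $\bm P(w)\bm v(w)$, whose norm is at most the integrable variable $B\bm\Lambda$. Hence $\nabla\Jh_k(w)=\E[\bm P(w)\bm v(w)]$, and this has norm at most $\eta B$. It equals $\E\bm g(w)$, because $\E[\bm g(w)\mid\bm t,\X]=\bm P(w)\bm v(w)$. Finally,
\begin{align}
\|\nabla\Jh_k(w)-\nabla\Jh_k(u)\|
&\le\E\big\|\big(\bm P(w)-\bm P(u)\big)\bm v(w)\big\|+\E\big\|\bm P(u)\big(\bm v(w)-\bm v(u)\big)\big\|\notag\\
&\overset{(a)}{\le}\big(\alpha\rho B+L\,\E\bm\Lambda^2\big)\|w-u\|\le\Lh\|w-u\|,
\end{align}
where $(a)$ uses Assumption~\ref{as:hess} for the first term, and \eqref{eq:risk} and \eqref{eq:Lambda} for the second. \qed

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}

Fix $w$ and drop it from $\bm z,\bm P,\bm v,\bm g$. Introduce the deterministic quantities
\[
z_0\triangleq w-\alpha\nabla J_k(w),\qquad P_0\triangleq I-\alpha\nabla^2J_k(w),\qquad v_0\triangleq\nabla J_k(z_0),
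\]
and note that $\|v_0\|\le B$. Apply \eqref{eq:mean} to the $S_k$ samples with $c=P_0v_0$. It then suffices to prove $\rms{\bm g-P_0v_0}\le\sigma$. We bound the three terms of the identity
\begin{equation}\label{eq:key}
\bm g-P_0v_0=\bm P\big(\nabla\Qt(\bm z;\Y)-\bm v\big)+(\bm P-P_0)v_0+\bm P(\bm v-v_0).
\end{equation}

\emph{First term.} Given $(\bm t,\X)$, both $\bm P$ and $\bm z$ are fixed, and $\nabla\Qt(\bm z;\Y)$ averages $m$ i.i.d.\ vectors with mean $\bm v$. By \eqref{eq:mean} and Assumption~\ref{as:data}, the conditional second moment of the term is at most $\bm\Lambda^2\sigma_G^2/m$. Thus
\begin{equation}\label{eq:t1}
\rms{\bm P\big(\nabla\Qt(\bm z;\Y)-\bm v\big)}\le\eta\sigma_G/\sqrt m .
\end{equation}

\emph{Second term.} Add and subtract $\alpha\nabla^2\Jt(w)v_0$. Since $v_0$ is deterministic, \eqref{eq:batch} and Assumption~\ref{as:task} give
\begin{equation}\label{eq:t2}
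\rms{(\bm P-P_0)v_0}\le\alpha B\big(\sigma_H/\sqrt n+\gamma_H\big).
\end{equation}

\emph{Third term.} Here the two factors are correlated. For the vector factor,
\begin{equation}\label{eq:v}
\rms{\bm v-v_0}\overset{(a)}{\le}L\rms{\bm z-z_0}+\gamma_G
\overset{(b)}{\le}\alpha L\Big(\frac{\sigma_G}{\sqrt n}+\gamma_G\Big)+\gamma_G
=\frac{\alpha L\sigma_G}{\sqrt n}+\eta\gamma_G ,
\end{equation}
where $(a)$ inserts $\nabla\Jt(z_0)$ and uses \eqref{eq:risk} and Assumption~\ref{as:task}, and $(b)$ inserts $\alpha\nabla\Jt(w)$ and uses \eqref{eq:batch} and Assumption~\ref{as:task}.

For the matrix factor, $\|\bm P\|$ is at most the average $\bm p$ of the $n$ scalars $\bm p_j\triangleq\|I-\alpha\nabla^2\Qt(w;\bm x_j)\|$. Given $\bm t$, these are i.i.d.\ with mean at most $\eta$. Each differs from $\|I-\alpha\nabla^2\Jt(w)\|$ by at most $\alpha\|\nabla^2\Qt(w;\bm x_j)-\nabla^2\Jt(w)\|$. So, with $\bm\xi\triangleq|\bm p-\E[\bm p\mid\bm t]|$, inequality \eqref{eq:mean} and Assumption~\ref{as:data} yield
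\begin{equation}\label{eq:xi}
\|\bm P\|\le\eta+\bm\xi,\qquad\rms{\bm\xi}\le\alpha\sigma_H/\sqrt n .
\end{equation}
Because $\|\bm v-v_0\|\le2B$, every realization satisfies
\[
\|\bm P(\bm v-v_0)\|\le(\eta+\bm\xi)\|\bm v-v_0\|\le\eta\|\bm v-v_0\|+2B\bm\xi .
\]
No product of random quantities is left, and \eqref{eq:v} and \eqref{eq:xi} give
\begin{equation}\label{eq:t3}
\rms{\bm P(\bm v-v_0)}\le\frac{\eta\alpha L\sigma_G}{\sqrt n}+\eta^2\gamma_G+\frac{2\alpha B\sigma_H}{\sqrt n}.
\end{equation}
The bounds \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} add up to $\sigma$. \qed

\subsection{Proof of Lemma \ref{lem:bias}}\label{app:bias}

Let $\bm P'\triangleq I-\alpha\nabla^2\Jt(w)$ and $\bm v'\triangleq\nabla\Jt(w-\alpha\nabla\Jt(w))$. Then $\|\bm P'\|\le\eta$ and, by dominated convergence, $\nabla\Jb_k(w)=\E[\bm P'\bm v']$. Hessians are symmetric, so for any fixed unit vector $y$,
\begin{align}
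y^\T\big(\nabla\Jh_k(w)-\nabla\Jb_k(w)\big)
&=\E\big[\bm v^\T(\bm P-\bm P')y\big]+\E\big[y^\T\bm P'(\bm v-\bm v')\big]\notag\\
&\le B\rms{(\bm P-\bm P')y}+\eta\rms{\bm v-\bm v'}\overset{(a)}{\le}\delta ,
\end{align}
where $(a)$ uses \eqref{eq:risk} and \eqref{eq:batch}. Take the supremum over $y$. \qed

\section{Proofs for the Evolution Analysis}

\subsection{Proof of Theorem \ref{thm:net}}\label{app:net}

Let $\bm W_i$ and $\bm G_i$ be the $M\times K$ matrices with columns $\w_{k,i}$ and $\nabla\overline{Q}_k(\w_{k,i})$. Then $\E\|\bm W_i(I-\Pi)\|_F^2=Kd_i^2$. Lemmas \ref{lem:smooth} and \ref{lem:noise}, applied given $\bm W_i$, show that $\E\|\bm G_i\|_F^2\le KD^2$.

Recursion \eqref{eq:alg} reads $\bm W_i=(\bm W_{i-1}-\mu\bm G_{i-1})A$. Unrolling it and using $A\Pi=\Pi A=\Pi^2=\Pi$, we find
\begin{equation}\label{eq:unroll}
\bm W_i(I-\Pi)=W_0(I-\Pi)(A^i-\Pi)-\mu\sum_{j=1}^i\bm G_{i-j}(A^j-\Pi).
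\end{equation}
The triangle inequality for the norm $(\E\|\cdot\|_F^2/K)^{1/2}$, together with $\|UV\|_F\le\|U\|_F\|V\|$, gives \eqref{eq:net}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $\bm f_i\triangleq\nabla\Jh(\w_{c,i})$ and $\bm h_i\triangleq\frac1K\sum_k\nabla\Jh_k(\w_{k,i})$. By Jensen's inequality, Lemma~\ref{lem:smooth} and Theorem~\ref{thm:net},
\begin{equation}\label{eq:hf}
\E\|\bm h_i-\bm f_i\|^2\le\Lh^2d_i^2\le2\Lh^2\big(\beta_i^2d_0^2+\mu^2\kappa^2D^2\big).
\end{equation}
Averaging \eqref{eq:alg} over $k$ gives $\w_{c,i+1}=\w_{c,i}-\frac\mu K\sum_k\nabla\overline{Q}_k(\w_{k,i})$. Given $\bm W_i$, the average of these stochastic gradients has mean $\bm h_i$. Its variance is at most $C^2$, by Lemma~\ref{lem:noise} and Jensen's inequality. Therefore
\begin{align}
\E\Jh(\w_{c,i+1})-\E\Jh(\w_{c,i})
&\overset{(a)}{\le}-\mu\,\E[\bm f_i^\T\bm h_i]+\frac{\mu^2\Lh}2\big(\E\|\bm h_i\|^2+C^2\big)\notag\\
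&\overset{(b)}{\le}\frac\mu2\Big(\E\|\bm h_i-\bm f_i\|^2-\E\|\bm f_i\|^2+\mu\Lh C^2\Big),\label{eq:descent}
\end{align}
where $(a)$ is the bound $\Jh(w+u)\le\Jh(w)+\nabla\Jh(w)^\T u+\frac{\Lh}2\|u\|^2$ for a function with $\Lh$-Lipschitz gradient, and $(b)$ uses $\mu\Lh\le1$ and completes the square. All expectations are finite, since $\Jh$ is Lipschitz and the iterates are square-integrable.

Sum \eqref{eq:descent} over $0\le i<T$. Using $\Jh\ge\Jh^o$, the estimate \eqref{eq:hf} and $\sum_{i\ge0}\beta_i^2\le1+\kappa^2$, we obtain
\begin{equation}\label{eq:avg}
\frac1T\sum_{i=0}^{T-1}\E\|\bm f_i\|^2\le\frac RT+\mu\Lh C^2+2\mu^2\Lh^2\kappa^2D^2,
\end{equation}
where
\[
R\triangleq\frac{2\big(\Jh(w_{c,0})-\Jh^o\big)}\mu+2\Lh^2(1+\kappa^2)d_0^2 .
\]
Choose $T=\lfloor R/(\mu\Lh C^2)\rfloor+1$, and let $i^\star$ index the smallest term of the sum in \eqref{eq:avg}. Then $R/T\le\mu\Lh C^2$, which gives \eqref{eq:main1}. Also $i^\star\le T-1\le R/(\mu\Lh C^2)$, which is \eqref{eq:main2}. \qed

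\section{Comparison with the Original Statements}

\subsection{The Noise Constant}\label{app:const}

The constant of \citep{KVS20}, for the smallest task batch, is $C^2=\frac3S(C_1^2+C_2^2+C_3^2)$, where
\begin{align*}
C_1^2&=6\eta^2\sigma_G^2\Big(\frac1m+\frac{\alpha^2L^2}n\Big)+\frac{6\alpha^2\sigma_H^2}n\Big(B^2+\frac{\sigma_G^2}m\Big)+\frac{9\alpha^4}{n^2}\big(\sigma_H^4+L^4\sigma_G^4\big),\\
C_2^2&=8\eta^2(1+\alpha^2L^2)\gamma_G^2+4\alpha^2B^2\gamma_H^2+2\alpha^4\gamma_H^4+16(1+\alpha^4L^4)\gamma_G^4 .
\end{align*}
The value of $C_3$ plays no role here. Write \eqref{eq:sigma}, term by term, as $\sigma=s_1+s_2+3s_3+s_4+s_5$. Then $C_1^2\ge6(s_1^2+s_2^2+s_3^2)$. Since $2(1+\alpha^2L^2)\ge\eta^2$, also $C_2^2\ge4(s_4^2+s_5^2)$. By the Cauchy--Schwarz inequality,
\[
\sigma^2\le\Big(\frac{1+1+9}6+\frac{1+1}4\Big)(C_1^2+C_2^2)=\frac73(C_1^2+C_2^2)\le\frac79\,SC^2 .
\]

\subsection{The Mixing Rate}\label{app:mix}

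This subsection is not needed for Theorem~\ref{thm:main}. Suppose that $\lambda_2\triangleq\|A-\Pi\|$ lies in $(0,1)$. Then $\beta_j\le\lambda_2^j$ and $\kappa\le\lambda_2/(1-\lambda_2)$. For $i\ge3\log\mu/\log\lambda_2$ we have $\beta_i\le\mu^3$, and squaring \eqref{eq:net} gives
\begin{equation}\label{eq:orig}
d_i^2\le\mu^2\frac{\lambda_2^2}{(1-\lambda_2)^2}\big(\Bh^2+C^2\big)+O(\mu^3).
\end{equation}
This is Theorem~1 of \citep{KVS20}, with $\lambda_2$ the norm, as in the proof given there. The statement there calls $\lambda_2$ the spectral radius of $A^\T-\Pi$. The two agree for symmetric $A$, but in general \eqref{eq:orig} is false for the spectral radius.

To see this, take $K=3$, $M=1$, $q=(1,-1,0)^\T$, $r=(1,1,-2)^\T$ and
\[
A=\Pi+\varepsilon(I-\Pi)+\tfrac1{12}\,qr^\T,\qquad0<\varepsilon<\tfrac12 .
\]
The vectors $\mathbf 1,q,r$ are orthogonal. The matrix $A$ is positive and doubly stochastic, and $A-\Pi$ has spectral radius $\varepsilon$. Give agent $k$ the deterministic loss $q_kw$ and start all agents at $0$. Then $\bm G_i=q^\T$ and
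\[
q^\T(A^j-\Pi)=\varepsilon^jq^\T+\tfrac16\,j\varepsilon^{j-1}r^\T\qquad(j\ge1).
\]
The component of \eqref{eq:unroll} along $r$ shows that $d_i^2\ge\mu^2/18$ for all $i\ge1$. Yet the coefficient of $\mu^2$ in \eqref{eq:orig}, with $\varepsilon$ in place of $\lambda_2$, tends to $0$ with $\varepsilon$. Our Theorems \ref{thm:net} and \ref{thm:main} are stated in terms of $\kappa$, and so they hold for every matrix allowed by Assumption~\ref{as:A}.

\end{document}
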